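# The sample cost of selecting among binary covariates for treatment effect estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariate selection aims to replace a large reservoir of pre-treatment variables by a small set that suffices for matching. We ask how many observations are needed when such a set is known to exist but the causal graph is unknown. We consider $p$ binary covariates, bounded outcomes, overlap, and a directed acyclic graph in which a bounded number of covariates d-separate the treatment from the untreated outcome. The worst-case sample size for estimating the effect on the treated to a fixed small accuracy is $2^{3p/7}$, up to a factor $O(p^2)$. It becomes $2^{3p/8}$, up to the same factor, if no covariate pattern has probability above a large constant multiple of $2^{-p}$. The upper bounds are attained by a procedure that combines the two selection algorithms of de Luna and Waernbaum. The lower bounds hold already for two known graphs, in which one covariate is respectively a collider and the only covariate to be matched for.

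*Keywords:* Exact matching, Graphical models, M-bias, Minimax lower bounds, Sample complexity.
*JEL:* C14

## 1 Introduction

When treatment is unconfounded given the observed covariates, its effect can be estimated by comparing treated and untreated units with equal covariate values. With $p$ binary covariates there are $2^p$ such values. Without further structure, the sample size must be of that order up to logarithmic factors (Zeng, Balakrishnan, Han & Kennedy 2024).

Often far fewer covariates need to be matched for. De Luna & Waernbaum (2005) gave two algorithms for finding them when the causal relations among the covariates are unspecified. Algorithm A finds the parents $\mathbf X_T$ of the treatment and keeps those that predict the untreated outcome, giving a set $\mathbf Q_0$. Algorithm B finds the parents $\mathbf X_0$ of that outcome and keeps those that predict the treatment, giving a set $\mathbf Z_0$. The population theory was developed further by de Luna, Waernbaum & Richardson (2011) and Guo, Lundborg & Zhao (2022). If $\mathbf Q_0$ is known and has bounded size, the required sample size does not depend on $p$. But $\mathbf X_T$ and $\mathbf X_0$ may both be large even when $\mathbf Q_0$ and $\mathbf Z_0$ are empty. How much of the gain remains when the small set has to be found from the data?

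In this paper we show that, for a separating set of bounded size and a fixed small accuracy, the worst-case sample size falls from about $2^p$ to about $2^{3p/7}$, and no further. The lower bound applies to all estimators, whether or not they select covariates. The upper bound gives a quantitative role to the advice of de Luna & Waernbaum (2005) to cross-check the two algorithms. We subject every candidate set to the checks of both, and prove that at least one of the two checks has enough power.

The closest earlier work is Choo, Squires, Bhattacharyya & Sontag (2024), who analyse a similar two-stage search based on conditional independence tests. Their sample sizes contain a factor $2^{p/2}$, and are derived for a tolerance that is small relative to the numbers of categories. At a fixed tolerance, testing whether the treatment depends on one given covariate, conditionally on the others, takes of order $2^{6p/7}$ observations (Canonne, Diakonikolas, Kane & Stewart 2018, Theorem 1.1). Our sample size is roughly the square root of the cost of this single test. We know of no earlier matching bounds for the selection problem.

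Our lower bound borrows two devices from Canonne et al. (2018): a fourth difference along a line of contingency tables, and frequent cells that mask rare ones. The new difficulty is that each of our two hypotheses must satisfy its own exact conditional independences, on the treatment side, on the outcome side and between the two, while the treatment effects differ.

Section 2 states the model and the results. Section 3 presents the selection algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2 Framework: Model and results

### 2.1 The model

Let $\mathbf X$ be a set of $p$ binary covariates, $T$ a binary treatment, and $Y_0,Y_1\in[0,1]$ the potential outcomes. We observe independent copies of $(\mathbf X,T,Y)$, where $Y=Y_T$. Subsets of $\mathbf X$ are identified with the corresponding random vectors. For d-separation we refer to Pearl (2000). We assume:

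(A.1) The law of $(\mathbf X,T,Y_0)$ factorizes according to an unknown directed acyclic graph (DAG) in which $T$ and $Y_0$ have no children.

(A.2) $\eta\le P(T=1\mid\mathbf X)\le1-\eta$.

(A.3) Some unknown $S\subseteq\mathbf X$ with $|S|\le k$ d-separates $T$ from $Y_0$.

The sets $\mathbf Q_0$ and $\mathbf Z_0$ are the minimal d-separators contained in $\mathbf X_T$ and $\mathbf X_0$. Thus (A.3) holds if either has at most $k$ elements. We sometimes add:

(A.4) $P(\mathbf X=x)\le\Lambda2^{-p}$ for all $x$.

The numbers $\eta$, $k$ and $\Lambda$ are known. The parameter of interest is
$$\tau=E(Y_1-Y_0\mid T=1)=\frac{EY-\mu}{P(T=1)},\qquad \mu=EY_0 .$$

### 2.2 Main results

**Definition 1** *Let $n^*$ be the smallest sample size at which some estimator satisfies $P(|\hat\tau-\tau|\le\varepsilon)\ge2/3$ under every law obeying (A.1–A.3). Define $n^*_\Lambda$ in the same way for (A.1–A.4).*

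**Theorem 2** *For each $\eta\in(0,1/2)$ there are positive constants $C,\varepsilon_0,p_0$ such that, for $p\ge p_0$, $1\le k\le p/2$ and $0<\varepsilon\le\varepsilon_0$,*
$$C^{-1}2^{3p/7}\le n^*\le C\varepsilon^{-8}p^2\,2^{3(p+k)/7}.$$

**Theorem 3** *There is an absolute constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and under the conditions of Theorem 2, with constants depending also on $\Lambda$,*
$$C^{-1}2^{3p/8}\le n^*_\Lambda\le C\varepsilon^{-8}p^2\,2^{3(p+k)/8}.$$

For fixed $\varepsilon\le\varepsilon_0$, the exponents $3/7$ and $3/8$ are therefore exact whenever $1\le k=o(p)$. Below, $C$ denotes constants depending only on $\eta$, and on $\Lambda$ when (A.4) is assumed.

### 2.3 The bias of a reduced set

For $F\subseteq\mathbf X$ put $e_F=E(T\mid F)$, $m_F=E(Y\mid F,T=0)$ and $\mu_F=Em_F$. By (A.1), $\mu_{\mathbf X}=\mu$.

**Lemma 4** *Let $U=\mathbf X_T\cup S$ and $V=\mathbf X_0\cup S$. Then $U\cap V=S$, and*
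$$e_{\mathbf X}=e_U,\qquad m_U=m_S,\qquad m_{\mathbf X}=m_V,\qquad e_V=e_S. \tag{1}$$

**Proof.** A common parent of $T$ and $Y_0$ must lie in $S$, so $U\cap V=S$. The first and third identities follow from the factorization.

Suppose that a path from $Y_0$ to some $X\in\mathbf X_T\setminus S$ is open given $S$. It cannot visit $T$, which would be a collider without descendants. Appending $X\to T$ gives an open path, contrary to (A.3). Hence $Y_0\perp\!\!\!\perp(T,U\setminus S)\mid S$, which gives the second identity. The fourth follows by exchanging $T$ and $Y_0$. ■

The identities (1) correspond to the two steps of Algorithm A and the two steps of Algorithm B. Define
$$r_F^T=\frac{T-e_F}{1-e_F},\qquad r_F^Y=(1-T)(Y-m_F),\qquad d^J(F,G)=E\,|E(r_F^J\mid G)|,$$
where $J\in\{T,Y\}$. Both residuals have mean zero given $F$ and are bounded by $1/\eta$. For $F\subseteq G$, conditioning on $G$ shows that
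$$\mu_G-\mu_F=E(r_F^Tm_G)=E\{r_F^Y/(1-e_G)\}.$$
Consequently,
$$|\mu_G-\mu_F|\le d^J(F,G)/\eta\qquad(F\subseteq G,\ J=T,Y). \tag{2}$$
Taking $G=\mathbf X$ in the same identity and using (1) gives, for every $F$,
$$|\mu-\mu_F|\le\min\{d^T(F,V),\ d^Y(F,U)/\eta\}. \tag{3}$$

## 3 Selection by cross-checking

### 3.1 A statistic based on matched quadruples

We divide the data into independent batches of size $n$. Put $\ell=100p$ and $\rho_F=\ell2^{|F|}/n$.

A pilot batch is used to downweight frequent cells, in the spirit of the flattening of Diakonikolas & Kane (2016). For a value $f$ of $F$, let $N_f$ be the number of pilot controls with $F=f$, and let $\bar N_f=nP(F=f,T=0)$. There are $3^p$ pairs $(F,f)$. By Bernstein's inequality, except with probability $2\cdot3^pe^{-3\ell/28}$, they all satisfy
$$|N_f-\bar N_f|\le\tfrac12\{\ell(\bar N_f+\ell)\}^{1/2}.$$
We condition on such a pilot batch from now on.

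Let $w_F$ be the function of $F$ with values $\bar N_f/(N_f+\ell)$. The last display gives $w_F\le2$, $1/w_F\le\frac32(1+\ell/\bar N_f)$ and $|w_F-1|\le3(\ell/\bar N_f)^{1/2}$. Since $\bar N_f\ge n\eta P(F=f)$, we obtain
$$E(1/w_F)\le C(1+\rho_F),\qquad E|w_F-1|\le C\rho_F^{1/2}. \tag{4}$$

For two units $i,j$, let $K_F(i,j)=1/(N_f+\ell)$ if they share the value $f$ of $F$, and let it be zero otherwise. Put
$$R^T(i,j)=T_i-T_j,\qquad R^Y(i,j)=(1-T_i)(1-T_j)(Y_i-Y_j).$$
With $i,j,i',j'$ ranging over four different batches, define
$$\hat D^J(F,G)=\frac1n\sum_{i,j,i',j'}K_F(i,j)\,K_G(i,i')\,K_F(i',j')\,R^J(i,j)\,R^J(i',j').$$
Thus two units matched on $G$ are each compared with their own matches on $F$. The sets $F$ and $G$ need not be nested, and no match on $F\cup G$ is required.

Let $\bar w_F=2/\eta$ in general, and $\bar w_F=\min(2/\eta,\Lambda/\rho_F)$ under (A.4). In both cases $nE\{K_F(i,j)\mid\text{unit }i\}\le\bar w_F$.

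**Lemma 5** *Let $H=E(w_Fr_F^J\mid G)$. Then*
$$D^J(F,G):=E\hat D^J(F,G)=E\frac{w_GH^2}{1-e_G},\qquad \operatorname{Var}\hat D^J(F,G)\le\frac{120\,\bar w_F^2\bar w_G}{\eta^3n}.$$

**Proof.** Given unit $i$, the sum $\sum_jK_F(i,j)R^J(i,j)$ has expectation $w_Fr_F^J$ evaluated at that unit. The mean is therefore $n\sum_gP(G=g)^2H(g)^2/(N_g+\ell)$, as claimed.

Disjoint quadruples are independent. For two quadruples that share a unit, the covariance of their terms is at most the expected product of their six factors $K$. There are 15 patterns of overlap. Each quadruple forms a path $j,i,i',j'$, so the at most three new units of the second can be attached one at a time to units already present. Keep the factors used for attachment, and bound the other factors of the second quadruple by one.

Sum and integrate over the new units in reverse order. This contributes at most $(2/\eta)^3$, and the first quadruple then contributes at most $n\bar w_F^2\bar w_G$. Multiplication by $15/n^2$ gives the bound. ■

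**Lemma 6** *Write $D=D^J(F,G)$.*

*(a) Suppose that $J=T$ and $e_{F\cup G}=e_G$, or that $J=Y$ and $m_{F\cup G}=m_G$. Then*
$$d^J(F,F\cup G)^4\le CD(1+\rho_F)^2(1+\rho_G).$$

*(b) In all cases, $d^J(F,G)\le C\{D(1+\rho_G)\}^{1/2}+C\rho_F^{1/2}$.*

**Proof.** By the Cauchy–Schwarz inequality and (4),
$$(E|H|)^2\le D\,E(1/w_G)\le CD(1+\rho_G).$$
Part (b) follows because $d^J(F,G)\le E|H|+E|w_F-1|/\eta$.

For (a), take $g=e$ and $q=1/(1-e_F)$ when $J=T$. Take $g=m$ and $q=1-e_{F\cup G}$ when $J=Y$. Then $0<q\le1/\eta$ and $E(r_F^J\mid F\cup G)=q(g_G-g_F)$. Since $E(r_F^J\mid F)=0$,
$$E\{w_Fq(g_G-g_F)^2\}=E\{w_Fr_F^J(g_G-g_F)\}=E(Hg_G)\le E|H|.$$
A second use of Cauchy–Schwarz gives $d^J(F,F\cup G)^2\le E|H|\,E(q/w_F)$. Square this and apply (4). ■

### 3.2 The algorithm

Compute all the statistics on $\ell+1$ independent groups of four batches, and put
$$t_{FG}=22\{\bar w_F^2\bar w_G/(\eta^3n)\}^{1/2}.$$
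We say that $(J,F,G)$ *passes* if the median of the values of $\hat D^J(F,G)$ is at most $t_{FG}$.

By Chebyshev's inequality, each value is within $t_{FG}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all medians are this close except with probability $2\cdot4^pe^{-\ell/8}$. On that event a triple with $D=0$ passes, and a triple that passes has $D\le2t_{FG}$.

**Table 1:** Selection of a set $S'$ with at most $k$ covariates.

| | Algorithm C |
|---|---|
| Step 1. | List all pairs $(U',V')$ of subsets of $\mathbf X$ whose intersection $S'$ has at most $k$ elements. |
| Step 2. | (Check A) Keep a pair if $(T,U',G)$ passes for every $G$, and $(Y,S',U')$ passes. |
| Step 3. | (Check B) Of these, keep a pair if $(Y,V',G)$ passes for every $G$, and $(T,S',V')$ passes. |
| Step 4. | Choose a remaining pair whose smaller member has least cardinality, and return its $S'$. If none remains, return $\emptyset$. |

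### 3.3 Proof of the upper bounds

Take $\beta=1/2$ for Theorem 2 and $\beta=1$ for Theorem 3. For $L\ge1$ put
$$M=2^{3(p+k)/(6+2\beta)},\qquad n=\lceil\ell LM\rceil,\qquad \|F\|=\max(1,2^{|F|}/M).$$
Then $\rho_F\le\|F\|/L$. Call $F$ *small* if $\|F\|=1$. Since $k\le p/2$, every set with at most $k$ elements is small. Call $(F,G)$ *informative* if $\|F\|^2\|G\|\le M^\beta$.

If $(F,G)$ is informative and $(J,F,G)$ passes, then
$$D^J(F,G)(1+\rho_F)^2(1+\rho_G)\le CL^{-1/2}. \tag{5}$$
For $\beta=1/2$ this follows from $t_{FG}\le Cn^{-1/2}$. Under (A.4) we have $\bar w_F\le C/(1+\rho_F)$, so the left side is at most $C\{(1+\rho_F)^2(1+\rho_G)/n\}^{1/2}$. This gives (5) for $\beta=1$.

By (1), all the means checked for the true pair $(U,V)$ are zero, so this pair remains in Step 4. Let $(U',V')$ be the chosen pair. Write $\approx$ for equality up to $CL^{-1/8}$. We show that $\mu_{S'}\approx\mu$ in each of four cases.

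1. *The pair $(U',U)$ is informative.* Lemma 6(a), (5) and (2) give $\mu_{U'}\approx\mu_{U'\cup U}$. The latter equals $\mu$ because $e_{U'\cup U}=e_{\mathbf X}$. The nested pair $(S',U')$ is also informative, so the second part of Check A gives $\mu_{S'}\approx\mu_{U'}$ in the same way.
2. *The pair $(V',V)$ is informative.* The same argument applies with Check B.
3. *Both $U'$ and $V$ are small.* Lemma 6(b) and (5) give $d^T(U',V)\approx0$. Hence $\mu_{U'}\approx\mu$ by (3), and $\mu_{S'}\approx\mu_{U'}$ as in case 1.
4. *Both $V'$ and $U$ are small.* Argue as in case 3, using $d^Y(V',U)$ and Check B.

These cases are exhaustive. If $U$ or $V$ is small, Step 4 ensures that $U'$ or $V'$ is small, and one of the cases applies. Otherwise, since $|U|+|V|\le p+k$,
$$\|U\|\,\|V\|\le2^{p+k}/M^2=M^{2\beta/3}.$$
If $U'$ or $V'$ is then small, case 1 or 2 applies. If neither is small, we also have $\|U'\|\,\|V'\|\le M^{2\beta/3}$. Therefore
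$$(\|U'\|^2\|U\|)\,(\|V'\|^2\|V\|)\le M^{2\beta},$$
and again case 1 or 2 applies.

Finally, use a fresh batch to estimate $\mu_{S'}$, replacing cell probabilities and control means by their empirical versions, with $0/0=0$. Each of the empirical tables of $1$, $1-T$ and $(1-T)Y$ over $S'$ has expected total absolute error at most $(2^k/n)^{1/2}$. By (A.2), it follows that $E|\hat\mu-\mu_{S'}|\le3\eta^{-1}(2^k/n)^{1/2}$.

The exact matching estimator $\hat\tau=(\bar Y-\hat\mu)/\bar T$ therefore satisfies $\hat\tau\approx\tau$ with probability at least $0.9$. Take $L=C\varepsilon^{-8}$. We have used $O(p)$ batches, and hence $O(\varepsilon^{-8}p^2M)$ observations. ■

## 4 Telling a collider from a confounder

We construct two random populations, indexed by $h=0,1$. All but five or six of the covariates are divided equally into blocks $A$ and $B$. An observation is viewed as an edge joining its value of $A$ to its value of $B$. The two populations will have different treatment effects, but will agree on every tree of at most three observations.

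### 4.1 Two families of tables

Let $\Omega=\{-1,1\}^3$, with coordinates $(a_0,a_1,c)$. Angle brackets denote the uniform average over all sign coordinates.

**Definition 7** *A type is a pair $(\lambda,\xi)$ of real functions on $\Omega$ with $\lambda>0$ and $\langle c\lambda\rangle=0$. It is of kind $h$ if $\xi$ depends only on $a_h$, and neutral if $\xi$ is constant. Its profile is $x=(\lambda,\xi\lambda)\in\mathbb R^{16}$. We associate with it the function $\sigma=\langle ca_0\lambda\rangle a_0$.*

**Proposition 8** *There are finitely supported probability laws $\pi_h$ on types of kind $h$, a number $\theta>0$, and a function $\nu$ on $\Omega$ for each type in the support of $\pi_1$, with the following properties. Here $E_h$ is expectation under $\pi_h$, we put $\nu=0$ under $\pi_0$, and statements about functions hold pointwise.*

*(i) $E_0q(x)=E_1q(x)$ for all polynomials $q$ of degree at most three.*

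*(ii) $E_h(\xi\lambda)=\theta c$ and $E_h\sigma=0$ for $h=0,1$, and $E_1(\xi\sigma)=0$.*

*(iii) $E_1\{\nu q(x)\}=0$ and $E_1\{\xi(\sigma+\nu)q(x)\}=E_0\{\xi\sigma q(x)\}$ for all affine $q$.*

*(iv) $|\sigma|\le\lambda/2$ and $|\nu|\le\lambda/2$.*

**Proof.** For signed measures on pairs $(\lambda,\xi)$, write $\equiv$ if the moments of the profile of orders zero to three agree. A star denotes the exchange of $a_0$ and $a_1$, and square brackets denote a unit point mass.

*Step 1: matching three moments.* Let $s_1,s_2,s_3$ be independent uniform signs, and let $\Gamma_g$ be the law of
$$\lambda=1+gs_1a_0a_1+\frac{s_2}4ca_0+\frac{s_1s_2}{4g}ca_1=(1+gs_1a_0a_1)\Big(1+\frac{s_1s_2}{4g}ca_1\Big),\qquad \xi=s_3a_0 .$$
For $g=1/2$ these are types of kind 0. For $g=1$ the function $\lambda$ vanishes unless $a_0=s_1a_1$. The exchange then acts on the profile as $(s_2,s_3)\mapsto(s_1s_2,s_1s_3)$, so $\Gamma_1\equiv\Gamma_1^*$.

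Consider monomials of degree at most three in the three random coefficients of $\lambda$. Only the constant, the squares and the product of all three have non-zero mean. Of these, only the first and third squares depend on $g$. If $\Delta_f$ denotes the law of $(1+s_1f/2,\ s_3a_0)$, it follows that
$$\Gamma_1\equiv\Gamma_{1/2}+3(\Delta_{a_0a_1}-\Delta_0)-\tfrac34(\Delta_{ca_1}-\Delta_0). \tag{6}$$

Every negative mass in (6) is at a type $(\lambda,\pm a_0)$ with $\sigma=0$. For such a type define
$$z_t=\Big((1+ta_0/3)\lambda,\ \pm\frac{a_0+3t}{1+ta_0/3}\Big),\qquad t=-2,\dots,2.$$
These are types of kind 0 with $\sigma=0$. Their profile is affine in $t$, and $z_{-1}$ and $z_1$ are neutral. The fourth difference of a cubic vanishes, so
$$-6[z_0]\equiv[z_{-2}]+[z_2]-4[z_{-1}]-4[z_1].$$
Substitution in (6) gives $\Gamma_1\equiv\Gamma_{1/2}+\Phi-\Psi$. Here $\Phi\ge0$ is supported on types of kind 0 with $\sigma=0$, and $\Psi\ge0$ on neutral types. Hence $\Pi=\Gamma_{1/2}+\Phi+\Psi^*$ is a positive measure on types of kind 0, and
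$$\Pi\equiv\Gamma_1+\Psi+\Psi^*\equiv\Pi^*.$$

Add to $\Pi$ an exchange-invariant positive measure on finitely many neutral types, including those used in Step 3. Then symmetrize under $\xi\mapsto-\xi$ and $c\mapsto-c$, and normalize. These operations preserve $\Pi\equiv\Pi^*$.

*Step 2: creating an association with $c$.* The number $\psi=\langle c\xi\lambda\rangle$ equals $s_2s_3/4$ on the types of $\Gamma_{1/2}$, and is zero on the rest of the support of $\Pi$. By invertibility of the Vandermonde matrix, choose $\phi$ with
$$\tfrac14\sum_{t=1}^4\phi(t)t^r=\mathbf 1\{r=1\},\qquad r=0,1,2,3.$$
Give $(t,\lambda,\xi)$ probability $\frac14\{1+\theta_0\phi(t)\psi\}\Pi(\lambda,\xi)$, with $\theta_0>0$ small enough that the braces are positive. Let $\pi_0$ be the law of $(t\lambda,\xi)$, and let $\pi_1=\pi_0^*$.

Among expressions homogeneous in $\lambda$ of degree at most three, the tilt affects only those of degree one. Its contribution to $E_0x$ is a positive multiple of $(0,c)$, which is exchange-invariant. This proves (i). Symmetry in $\xi$ then gives $E_h(\xi\lambda)=\theta c$.

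The untilted part of $E_h\sigma$ vanishes by symmetry in $c$, and the contribution of the tilt by symmetry in $\xi$. The untilted part of $E_1(\xi\sigma)$ vanishes by symmetry in $\xi$. The contribution of the tilt vanishes because $\psi\xi\sigma=s_1a_0a_1/8$ on $\Gamma_{1/2}^*$. This proves (ii). We also have, for each $\omega\in\Omega$,
$$E_h\{\xi(\omega)\sigma(\omega)\lambda\}=0, \tag{7}$$
since this expression is quadratic in $\lambda$ and odd in $\xi$.

*Step 3: choosing $\nu$.* Fix $\omega$. We may take $\nu(\omega)\,d\pi_1$ to be any signed measure on the support of $\pi_1$. In view of (7), condition (iii) requires this measure to integrate $1$, $\lambda$, $\xi\lambda$ and $\xi(\omega)\lambda$ to zero. It also prescribes the integrals of $\xi(\omega)$ and of $\xi(\omega)\xi\lambda$. We show that these two integrals can be chosen freely.

The measure $2[1,1]-[2,1]-2[1,-1]+[2,-1]$, on pairs of constant functions, integrates $\xi(\omega)$ to 2 and the other five expressions to zero.

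The measure $[\lambda,\xi]+[\lambda,-\xi]-2[\lambda,0]$ integrates $\xi(\omega)\xi\lambda$ to $2\xi(\omega)\xi\lambda$ and the other five to zero. With $\xi=1$, finitely many of these functions span the hyperplane $\{f:\langle cf\rangle=0\}$. One type from $\Gamma_{1/2}^*$ supplies the remaining direction, since it has $\xi(\omega)\psi\ne0$.

The neutral types needed form a finite list that does not depend on the prescribed values. They can therefore be included in Step 1. This proves (iii).

*Step 4: scaling.* Multiply $\nu$, and the part of each $\lambda$ that is odd in $c$, by a small positive constant. Since $\xi$ does not depend on $c$, the profiles undergo a common invertible linear map. Also $\sigma$ and $\theta$ are multiplied by the constant, while $\lambda$ stays bounded away from zero. Thus (i–iii) persist and (iv) holds. ■

### 4.2 The two populations

Let $A$ and $B$ each contain $\lfloor(p-5)/2\rfloor$ covariates, so that each has $N=2^{\lfloor(p-5)/2\rfloor}$ values. Five further covariates, coded as signs, form $\mathbf d=(a_0,a_1,b_0,b_1,c)$. Any remaining covariate is an isolated fair coin.

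Call the values of $A$ and of $B$ *vertices*. Independently, each vertex is *heavy* with probability $\gamma$ and *light* otherwise. A heavy vertex has weight $W=1/\gamma$, type $(1,0)$ and $\nu=0$. A light vertex has weight $W=1$ and a type drawn from $\pi_h$, with its function $\nu$. For values of $B$, all functions are primed and evaluated at $(b_0,b_1,c)$.

For a value $i$ of $A$ and a value $j$ of $B$, define a function of $\mathbf d$ by
$$\kappa=\lambda\lambda'-\sigma\sigma'-\nu\sigma'-\sigma\nu'.$$
By (iv), $\kappa\ge\lambda\lambda'/4>0$. The population has binary $Y_0$, has $Y_1=0$, and is given by
$$P(A=i,B=j,\mathbf d,T=t)\propto W_iW_j\,\kappa\,(1+tu\xi),\qquad P(Y_0=1\mid\mathbf X,T)=\frac{1+u\xi'}2 .$$
The constant $u>0$ is so small that $|u\xi|\le1/2$ for all types and (A.2) holds strictly. When $\gamma=0$, (A.4) holds strictly with an absolute constant $\Lambda_0$.

**Proposition 9** *There are fixed DAGs $\mathcal H_0,\mathcal H_1$ such that every population generated under $h$ satisfies (A.1) with $\mathcal H_h$. In $\mathcal H_0$, $\mathbf Q_0=\mathbf Z_0=\emptyset$. In $\mathcal H_1$, $\mathbf Q_0=\mathbf Z_0=\{c\}$.*

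**Proof.** The covariate law is proportional to $W_iW_j\kappa(2+u\xi)$.

Let $h=0$. The average of $\lambda$ over $a_1$ is $\bar\lambda(a_0)+c\sigma$ for some function $\bar\lambda$. The average of $\kappa$ over $(a_1,b_1,c)$ is therefore $\bar\lambda(a_0)\bar\lambda'(b_0)$. Hence $(A,a_0)\perp\!\!\!\perp(B,b_0)$.

Let $h=1$. Each of the last three terms of $\kappa$ averages to zero over $(a_0,b_0)$. Hence $(A,a_1)\perp\!\!\!\perp(B,b_1)\mid c$.

In $\mathcal H_h$, put a complete DAG on $A\cup\{a_h\}$, with all its nodes parents of $T$. Put another on $B\cup\{b_h\}$, with all its nodes parents of $Y_0$. In $\mathcal H_1$, make $c$ a parent of both groups, of $T$ and of $Y_0$. In both graphs add the remaining members of $\mathbf d$ last, each as a child of all earlier covariates. The factorizations and the stated separators follow. ■

Thus $c$ is a collider of the M-bias kind (Greenland 2003) in $\mathcal H_0$, and must be matched for in $\mathcal H_1$.

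**Proposition 10** *Let $N\to\infty$, with either $\gamma=0$, or $\gamma\to0$ and $\gamma N\to\infty$. Under $h$, the effect $\tau$ converges in probability to a constant $\tau_h$, and $\tau_0\ne\tau_1$.*

**Proof.** We have
$$-\tau=\frac{\sum_{i,j}W_iW_j\langle\kappa(1+u\xi)(1+u\xi')\rangle}{2\sum_{i,j}W_iW_j\langle\kappa(1+u\xi)\rangle}.$$
On each side, the weighted distribution of types converges to $\pi_h$ if $\gamma=0$. Otherwise it converges to the equal mixture of $\pi_h$ and the heavy type.

Since $E_h\sigma=E_h\nu=0$, property (i) shows that the limiting averages of $\langle\kappa\rangle$, $\langle\xi\kappa\rangle$ and $\langle\xi'\kappa\rangle$ do not depend on $h$. It remains to consider $\langle\xi\xi'\kappa\rangle$. By the previous proof, it equals $\langle\xi\lambda\rangle\langle\xi'\lambda'\rangle$ for $h=0$, and $\langle\xi\lambda\,\xi'\lambda'\rangle$ for $h=1$. By (ii), its limiting average is zero for $h=0$. For $h=1$ it is $\theta^2$ if $\gamma=0$, and $\theta^2/4$ otherwise. ■

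### 4.3 Small trees carry no information

We generate observations through $n$ independent trials. A trial picks $i$ and $j$ independently, with probabilities proportional to their weights. It then produces a *mark* $(\mathbf d,T,Y)$ with probability equal to a fixed small constant times
$$\kappa(1+u\xi)\ \ \text{for }(T,Y)=(1,0),\qquad \kappa\{1+(2Y-1)u\xi'\}/2\ \ \text{for }T=0.$$
With the remaining probability the mark is *void*. The constant can be chosen so that each of these marks, including void, has probability at least some $\alpha>0$, whatever the types.

Given the population, the non-void trials are independent observations from it. We reveal all trials, as marked edges of a bipartite multigraph.

**Lemma 11** *Fix a bipartite tree and declare each vertex heavy or light. Draw the light types independently from $\pi_h$, and mark the edges as above. If*
$$\sum_{v\ \mathrm{light}}(\deg v-1)\le2, \tag{8}$$
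*then the joint law of the marks does not depend on $h$.*

**Proof.** The probability of a marking is a fixed linear combination of expectations of products. Each product has one factor per edge, chosen from $1,\kappa,\xi\kappa,\xi'\kappa$ and evaluated at some value of $\mathbf d$.

Call a vertex *passive* if it is heavy or a leaf. A heavy vertex has a deterministic type and a leaf occurs in one factor only, so passive vertices can be integrated out edge by edge. By (ii) and (iii), integrating over a passive value of $B$ turns $\kappa$, $\xi\kappa$ and $\xi'\kappa$ into
$$\lambda E\lambda',\qquad \xi\lambda E\lambda',\qquad \lambda E(\xi'\lambda')-\sigma E\{\xi'(\sigma'+\nu')\}.$$
The omitted term $\nu E(\xi'\sigma')$ vanishes under both hypotheses. These expressions are linear in the profile of the other endpoint, with coefficients that do not depend on $h$, by (i) and (iii). The same holds for a passive value of $A$. An edge with two passive endpoints thus gives a constant independent of $h$.

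By (8), there remains at most one vertex, of degree at most three, or else two vertices of degree two. Unless two remaining vertices are adjacent, (i) completes the proof. If they are adjacent, we must consider $E\{q(x)\,f\,q'(x')\}$, where $q,q'$ are affine and $f$ is the factor of the joining edge. For $f=\xi\kappa$ this equals
$$E(q\xi\lambda)E(\lambda'q')-E\{q\xi(\sigma+\nu)\}E(\sigma'q')-E(q\xi\sigma)E(\nu'q').$$
The last term is zero, and the others do not depend on $h$, by (i) and (iii). The case $f=\xi'\kappa$ is symmetric. For $f=\kappa$ we get $E(q\lambda)E(\lambda'q')-E(q\sigma)E(\sigma'q')$. This case and $f=1$ are covered by (i). ■

### 4.4 Proof of the lower bounds

With probability tending to one, at least $\alpha n/2$ trials are non-void. Put $\varepsilon_0=|\tau_1-\tau_0|/3$. By Proposition 10, an estimator as in Definition 1 using at most $\alpha n/2$ observations would identify $h$ with probability at least $2/3-o(1)$ under each hypothesis. It therefore suffices to show that the two laws of the marked graph are within total variation distance $1/4$. We do so for $n$ a small multiple of $N^{3/4}$ in Theorem 3, and of $N^{6/7}$ in Theorem 2.

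Suppose that, given the weights, every vertex is picked with probability at most $\chi/n$. A connected set of $r$ edges has a spanning tree for the relation of sharing a vertex. By Cayley's formula, the expected number of such sets is at most
$$\binom nr r^{r-2}(2\chi/n)^{r-1}\le ne^r(2\chi)^{r-1}. \tag{9}$$
A cycle of $2r$ specified edges requires $2r$ independent coincidences. Hence the probability of any cycle, double edges included, is at most $\sum_{r\ge1}\chi^{2r}$.

*Theorem 3.* Take $\gamma=0$, $n=\lfloor\delta N^{3/4}\rfloor$ and $\chi=n/N$. The unmarked graph is independent of the types and of $h$. Except with probability $8e^4\delta^4+o(1)$, it is a forest whose components have at most three edges. These components satisfy (8), so their marks have the same law under both hypotheses. Choose $\delta$ small.

*Theorem 2.* Take $n=\lfloor\delta N^{6/7}\rfloor$ and $\gamma=n/(\chi N)$, where $\chi$ is a small constant. The total weight on each side is at least $N$, so the vertex probabilities are at most $\chi/n$.

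To remove the normalization of the weights we use auxiliary gamma variables, as in James, Lijoi & Prünster (2009). Given the weights, draw $\zeta_A$ independently with shape $n$ and rate $\sum_iW_i$, and draw $\zeta_B$ likewise. Reveal both. The joint density of $\zeta_A$ and the picks from $A$ is
$$\frac{\zeta_A^{n-1}}{(n-1)!}\prod_iW_i^{\deg i}e^{-\zeta_AW_i}.$$

Let $\mathcal F$ consist of the unmarked graph and $(\zeta_A,\zeta_B)$. The joint law of $\mathcal F$ and the weights does not depend on $h$. By the product form, the vertices are independent given $\mathcal F$, and light vertices still have types from $\pi_h$. The conditional probability that a value $i$ of $A$ is light is at most $\gamma^{\deg i-1}e^{\zeta_A/\gamma}$, and similarly for $B$.

Let $\mathcal E$ be the event that the graph is a forest and $\zeta_A,\zeta_B\le\gamma$. Since $E\zeta_A,E\zeta_B\le n/N=\chi\gamma$,
$$P(\mathcal E^c)\le2\chi+\sum_{r\ge1}\chi^{2r}.$$

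On $\mathcal E$, consider a component with $r$ edges. Summing over the possible sets of light vertices shows that (8) fails with conditional probability at most $(1+e)^{r+1}\gamma^3\le4^{r+1}\gamma^3$. By Lemma 11, this bounds the total variation distance between the conditional laws $P_0,P_1$ of its marks. Every marking has probability at least $\alpha^r$. The Kullback–Leibler divergence is therefore at most
$$\sum\frac{(P_0-P_1)^2}{P_1}\le64(16/\alpha)^r\gamma^6 .$$

Divergences add over the conditionally independent components. For $\chi\le\alpha/(64e)$, (9) bounds their expected sum on $\mathcal E$ by
$$64n\gamma^6\sum_{r\ge1}(16e/\alpha)^r(2\chi)^{r-1}\le Cn\gamma^6\le C\delta^7/\chi^6 .$$
By Pinsker's and Jensen's inequalities, the total variation distance between the two experiments is at most $P(\mathcal E^c)+(C\delta^7/\chi^6)^{1/2}$. Choose first $\chi$ and then $\delta$ small. ■

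**Remark 12** *Assuming faithfulness does not change either theorem. For a DAG on discrete variables, the unfaithful parameters have Lebesgue measure zero (Meek 1995). For each $p$, our finitely many populations can therefore be replaced by arbitrarily close faithful ones. At the sample sizes of the lower bounds one then cannot decide whether $\mathbf Q_0=\emptyset$ or $\mathbf Q_0=\{c\}$ with probability $2/3$, even if the graph is known to be $\mathcal H_0$ or $\mathcal H_1$.*

## 5 Discussion

The sets $\mathbf Q_0$ and $\mathbf Z_0$ can be identified without specifying the causal structure among the covariates. Theorem 2 measures the worst-case cost of leaving that structure unspecified. With a separator of bounded size and a fixed small accuracy, the best use of $p$ binary covariates is about as demanding as exact matching on $3p/7$ of them. Theorem 3 shows that most of this cost remains when no covariate pattern is unusually frequent.

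The exponent can be read from Section 3.3. A true and a rival description of the data each have two parent sets, of total size at most about $p$. Checking the rival requires one match on the true set and two on the rival set. On the cheaper of the treatment and outcome sides, the three matches involve at most about $3p/2$ binary coincidences. In the hardest case this leaves about $n^42^{-3p/2}$ informative quadruples. Their number must exceed a noise level of $n^{1/2}$ in general, and a constant under (A.4).

The upper bounds use the graph only through Lemma 4 and $\mu_{\mathbf X}=\mu$. They thus hold under (A.2) for any dependence among the covariates, provided that $\mu_{\mathbf X}=\mu$ and some $U,V$ with $|U\cap V|\le k$ satisfy (1).

We have not determined whether the factor $p^2$ is needed, what the optimal dependence on $\varepsilon$ is, or what the exponent is when $k$ is proportional to $p$. Algorithm C is an exhaustive search, intended to locate the statistical limit. Parametric restrictions or subject matter knowledge may allow much smaller samples.
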